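# Optimal Error Bounds and Lavrentiev Regularization for the Backward Heat Equation with Data on a Ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the recovery of an initial temperature with $H^p(\mathbb R^d)$-norm at most $E$ from the temperature at time one, known with noise level $\delta$. Put $L=\ln(E/\delta)$. For data on the whole plane, Nair and Tautenhahn found the optimal error $EL^{-p/2}(1+o(1))$ and showed that Lavrentiev regularization has this order. We determine how far these results extend when the data are given only on a ball of radius $R$ and the error is measured on a concentric ball of radius $r$. For $r,R\ge1$ with $\ln R=o(L)$ we find the optimal error, including its constant, in terms of elliptic integrals, except near a critical value of $r$ beyond which recovery fails. For fixed $r$ the whole-space asymptotics hold if and only if $R/\sqrt L\to\infty$. For such $R$ and $r=R$ the error is larger by the factor $(1.1996\ldots)^p$. Lavrentiev regularization, applied to the data extended by zero, needs a much larger ball. For fixed $r$ and $R/(\sqrt L\ln L)\to\infty$, its worst case error under the best parameter choice is $E\min\{L,(\pi R/2)^{2/3}\}^{-p/2}(1+o(1))$.

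**Keywords:** *Ill-posed problems, backward heat equation, local data, modulus of continuity, Lavrentiev regularization, lower bounds*

**AMS subject classification:** 65J20, 65M30, 35R25

## 1. Introduction

Computing an earlier temperature from a later one is a basic example of a severely ill-posed problem. In the complex space $X=L^2(\mathbb R^d)$, $d\geq1$, it takes the form

$$Aw=y,\qquad \widehat{Aw}(\xi)=e^{-|\xi|^2}\widehat w(\xi),\tag{1.1}$$

with the unitary Fourier transform. We fix $p,E>0$ and suppose that the solution $w^\dagger$ lies in

$$M=\{w: \|w\|_p\le E\},\qquad \|w\|_p^2=\int(1+|\xi|^2)^p|\widehat w|^2\,d\xi .$$

For a noise level $\delta$ we write $L=\ln(E/\delta)$.

Nair and Tautenhahn [11, Section 6] treat (1.1) for $d=2$ with data on the entire plane. They show that the modulus of continuity of $A^{-1}$ on $M$ equals

$$EL^{-p/2}(1+o(1))\qquad(\delta\to0),\tag{1.2}$$

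and that the *Lavrentiev approximation*

$$w_\alpha^\delta=(A+\alpha I)^{-1}y^\delta\tag{1.3}$$

has an error of this order if $\alpha$ is chosen *a priori* or by the rule of Raus. For optimal methods with complete data see also [13].

We ask how much of the data these two results need. Let $P_R$ be multiplication by the indicator function of $B_R=\{|x|<R\}$. We assume only that

$$y^\delta=P_Ry^\delta,\qquad \|P_RAw^\dagger-y^\delta\|\le\delta,\tag{1.4}$$

and we measure the error in $L^2(B_r)$. For $r,R\ge1$ with $\ln R=o(L)$, Theorem 4.4 gives the asymptotics of the best possible error for all $r$ outside a transition zone around an explicit radius $r_*$. It has the following consequences.

- For fixed $r$, formula (1.2) remains true if and only if $R/\sqrt L\to\infty$. Its order remains true if and only if $\liminf R/\sqrt L>0$.
- For fixed $r$ and $R$, the best possible error is $E(2L/\ln L)^{-p/2}(1+o(1))$.
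- If $R/\sqrt L\to\infty$, recovery is possible up to the distance $(\frac4\pi+o(1))\sqrt L$ outside $B_R$, and no further. On $B_R$ itself the best possible error is $(1.1996\ldots)^p$ times (1.2).

Theorem 5.2 treats method (1.3) with the data (1.4), for fixed $r$ and $R/(\sqrt L\ln L)\to\infty$. In this range some choice of $\alpha$ gives the order (1.2) if and only if $\liminf R/L^{3/2}>0$.

Local data have mostly been studied on bounded domains. There, logarithmic stability is known [8], and Vo [14] obtains the order $L^{-1/2}$ for initial values in $H^1_0$ from data on a subdomain, the same order as with complete data. In $\mathbb R^d$, observability holds exactly for thick sets [5, 15]. Balls are not thick, and [15] proves weaker inequalities for them. The factor $\ln L$ for fixed $R$ is in line with Widom's eigenvalue asymptotics [16] and with the link between smoothing and instability in [7]. Closest in method is [2], where weighted approximation theory gives the optimal range of extrapolation for entire functions. We know of no earlier matching bounds for problem (1.4).

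Section 2 introduces the quantities in our bounds, and Section 3 constructs the harmonic function behind them. Section 4 determines the best possible error, and Section 5 the error of Lavrentiev regularization.

## 2. Optimality and the visible region

A *method* is any map $y^\delta\mapsto w^\delta$. Its *worst case error* is the supremum of $\|P_r(w^\delta-w^\dagger)\|$ over all $w^\dagger\in M$ and all $y^\delta$ satisfying (1.4). Taking $y^\delta=0$ and $w^\dagger=\pm w$ shows that this error is at least the *modulus of continuity*

$$\omega(\delta,R,r)=\sup\{\|P_rw\| : w\in M,\ \|P_RAw\|\le\delta\}.$$

In Sections 2–4 the radii satisfy

**Assumption A1.** $R=R(\delta)\ge1$, $r=r(\delta)\ge1$, and $\ln R=o(L)$ as $\delta\to0$.

Throughout, $\delta$ is small, and $c,C$ denote positive constants independent of $\delta$. By homogeneity we take $E=1$ in the proofs, so that $\delta=e^{-L}$.

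For $0<k<1$ let $k'=\sqrt{1-k^2}$ and

$$\Theta(t)=\sqrt{(1-t^2)(1-k^2t^2)},\qquad \mathbf K=\int_0^1\frac{dt}{\Theta(t)},\qquad \mathbf E=\int_0^1\frac{1-k^2t^2}{\Theta(t)}\,dt .$$

Let $\mathbf K',\mathbf E'$ be the same integrals for the modulus $k'$. We use the following standard facts [3]:

$$\frac{d\mathbf K}{dk}=\frac{\mathbf E-k'^2\mathbf K}{kk'^2},\qquad \frac{d\mathbf E}{dk}=\frac{\mathbf E-\mathbf K}{k},\qquad \mathbf K\mathbf E'+\mathbf E\mathbf K'-\mathbf K\mathbf K'=\frac\pi2 .$$

Moreover $k'^2\mathbf K<\mathbf E$ and $1\le\mathbf E\le\frac\pi2\le \mathbf K$, and $\mathbf K=\ln(4/k')+o(1)$ as $k\to1$. Put

$$\rho(k)=\frac{4(\mathbf K-\mathbf E)}{\pi k},\qquad \lambda(k)=\frac2\pi\Big(\mathbf K\mathbf K'-\frac{\mathbf E'(\mathbf K-\mathbf E)}{k^2}\Big).$$

**Proposition 2.1.** *The function $\rho$ increases from $0$ to $\infty$, and $\lambda$ decreases from $\infty$ to $1$. Hence the equations*

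$$R=a\rho(k),\qquad L=a^2\lambda(k)\tag{2.1}$$

*have a unique solution $a>0$, $k\in(0,1)$, and $k$ is an increasing function of $R/\sqrt L$. Under Assumption A1,*

$$cL/\ln L\le a^2<L,\qquad \ln R=o(a^2).\tag{2.2}$$

**Proof.** We have

$$\rho(k)=\frac{4k}\pi\int_0^1\frac{t^2\,dt}{\Theta(t)},\qquad \frac{d\lambda}{dk}=-\frac{4(\mathbf E-k'^2\mathbf K)(\mathbf E'-k^2\mathbf K')}{\pi k^3k'^2}<0,$$

and

$$\rho(k)\sim k,\qquad\lambda(k)=\ln(4/k)-\tfrac12+o(1)\qquad(k\to0).\tag{2.3}$$

As $k\to1$, both $\mathbf K'$ and $\mathbf E'$ equal $\frac\pi2+O(k'^2)$, so $\lambda\to1$, while $\rho\to\infty$. Thus $\rho/\sqrt\lambda=R/\sqrt L$ has exactly one solution, and $a^2<L$.

From $\rho(k)=R/a\ge L^{-1/2}$ and (2.3) we get $\lambda(k)\le C\ln L$. This gives the lower bound for $a^2$, and also $\ln R=o(a^2)$ when $R\le\sqrt L$. When $R>\sqrt L$, the modulus $k$ is bounded below, so $a^2\ge cL$ and Assumption A1 applies. ∎

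With $a,k$ from (2.1), define the even function $\sigma$ on $[-a,a]$ by

$$\sigma(at)=\frac{4a}\pi\Big(\mathbf K\,\Theta(t)+t\int_0^t\frac{\mathbf K(1-k^2s^2)-\mathbf E}{\Theta(s)}\,ds\Big).\tag{2.4}$$

Then $\sigma(\pm a)=0$. We put

$$r_*=\sigma(0)=\frac{4a\mathbf K}\pi .$$

Since $\mathbf K-\mathbf E<k^2\mathbf K$ and $\mathbf E\le\frac\pi2$, we have $R<r_*\le R+2a$.

**Proposition 2.2.** *The function $\sigma$ is concave, and*

$$\sigma(s_1)-\sigma(s_2)\ge\frac{s_2^2-s_1^2}{2a}\quad(0\le s_1\le s_2\le a),\qquad r_*-\sigma(s)\le\frac{5s^2}a\quad\Big(|s|\le \frac a2\Big).\tag{2.5}$$

**Proof.** Let $s=at$. From $(\Theta/t)'=(k^2t^4-1)/(t^2\Theta)$ we find

$$s^2\Big(\frac{\sigma(s)}s\Big)'=-\frac{4a}\pi\,\frac{\mathbf K-(\mathbf K-\mathbf E)t^2}{\Theta(t)}.\tag{2.6}$$

The left side has the derivative $s\sigma''(s)$. Therefore

$$\sigma''(s)=-\frac8{\pi a}\,\frac{(1-t^2)(\mathbf E-\frac12k'^2\mathbf K)+\frac12t^2k'^2\mathbf E}{\Theta(t)^3}.\tag{2.7}$$

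The numerator lies between $\frac12(1-t^2)$ and $\frac\pi2$. Also $\Theta^3\le1-t^2$, and $\Theta\ge\frac34$ for $|t|\le\frac12$. Hence $\sigma''\le-1/a$ everywhere and $\sigma''\ge-10/a$ for $|s|\le a/2$. Integration, with $\sigma'(0)=0$, gives (2.5). ∎

We call the open convex set

$$D=\{x+2i\eta: |\eta|<a,\ |x|<\sigma(\eta)\}\subset\mathbb C$$

the *visible region*. Here $x$ stands for a position and $\eta$ for a frequency. Note that $[-R,R]\subset D$.

## 3. An auxiliary harmonic function

Let $b=a/k$, and put

$$J_0=[-a,a],\qquad J_1=\{s\in\mathbb R:|s|\ge b\}\cup\{\infty\},\qquad \Omega=\mathbb C\setminus(J_0\cup J_1).$$

In this section $\xi=s+it$ is a complex variable.

**Proposition 3.1.** *There is a continuous function $v$ on $\mathbb C$, harmonic in $\Omega$ and even in $s$ and in $t$, with the following properties. Here $z=v_t+iv_s$, which is holomorphic in $\Omega$.*

(i) *$v(s)=s^2$ for $|s|\le a$, $v(s)=L$ for $|s|\ge b$, and $0<v_s<2s$ on $(a,b)$. In particular $v(s)\le s^2$ on $\mathbb R$.*

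(ii) *$z$ extends continuously to each closed half-plane $\pm t\ge0$. Its boundary values are $\pm\sigma(s)+2is$ on $J_0$ and lie in $[-R,R]$ on $J_1$. At infinity, $z=\pm R+O(|\xi|^{-2})$ and $v=R|t|+L+O(|\xi|^{-1})$.*

(iii) *$v_{ss}\le2$ in $\Omega$.*

(iv) *$D\setminus[-R,R]\subset z(\Omega)\subset D$.*

**Proof.** Let $S(\xi)=\sqrt{(\xi^2-a^2)(b^2-\xi^2)}$ be the branch in the upper half-plane that is positive on $(a,b)$. Then $S=i|S|$ on $(-a,a)$, $S=-i|S|$ on $(b,\infty)$, and $S(-\bar\xi)=-\overline{S(\xi)}$. Define $m>b$ by $m^2=a^2\mathbf K/(\mathbf K-\mathbf E)$. For $t\geq0$ put

$$G(\xi)=R\int_b^\xi\frac{\zeta^2-m^2}{\zeta^2S(\zeta)}\,d\zeta,\qquad F(\xi)=\xi G(\xi),\qquad v(\xi)=\operatorname{Re}\int_0^\xi F(\zeta)\,d\zeta .$$

The first integrand has no residue at $0$. So $F$ is regular there and continuous on the closed half-plane, and $z=iF$.

The substitutions $\zeta=b/\tau$, $\zeta^2=b^2(1-k'^2\tau^2)$ and $\zeta\mapsto ab/\zeta$ give

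$$\int_b^\infty\frac{d\zeta}{|S|}=\frac{\mathbf K}b,\qquad\int_b^\infty\frac{d\zeta}{\zeta^2|S|}=\frac{\mathbf K-\mathbf E}{a^2b},$$

$$\int_a^b\frac{d\zeta}S=\frac{\mathbf K'}b,\qquad\int_a^b\frac{\zeta^2d\zeta}S=b\mathbf E',\qquad\int_a^b\frac{d\zeta}{\zeta^2S}=\frac{\mathbf E'}{a^2b}.$$

Since $R=\frac{4b}\pi(\mathbf K-\mathbf E)$, we obtain

$$G(\infty)=0,\qquad G(a)=\tfrac4\pi(\mathbf K\mathbf E'+\mathbf E\mathbf K'-\mathbf K\mathbf K')=2 .$$

The first identity implies $F=-iR+O(|\xi|^{-2})$ and $F(-\bar\xi)=-\overline{F(\xi)}$. In particular $v$ is even in $s$.

We now compute the boundary values. On $(0,a)$ we have $|S|=ab\,\Theta(s/a)$, and (2.6) gives $F(s)=2s-i\sigma(s)$. On $(a,b)$ the function $G$ is real and decreases from $2$ to $0$. Integration by parts yields

$$v(b)=a^2+\int_a^bsG\,ds=\frac R2\int_a^b\frac{m^2-s^2}S\,ds=a^2\lambda(k)=L .$$

On $(b,\infty)$,

$$iF(s)=Rs\int_b^s\frac{m^2-\zeta^2}{\zeta^2|S|}\,d\zeta=Rs\int_s^\infty\frac{\zeta^2-m^2}{\zeta^2|S|}\,d\zeta .$$

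One of the two integrands is non-negative on its whole interval, and $\zeta^2-m^2\le|S|$. So $0\le iF\le R$.

As $v_t=0$ for $t=0$, $a<|s|<b$, the extension of $v$ that is even in $t$ is harmonic in $\Omega$. This proves (i) and (ii).

The function $v_{ss}=\operatorname{Re}F'$ has the boundary values $2$ on $(-a,a)$, $G+sG'<2$ for $a<|s|<b$, and $0$ for $|s|>b$ and at infinity. At $\pm a,\pm b$ it grows at most like the inverse square root of the distance. The Phragmén–Lindelöf principle gives (iii).

All boundary values of $z$ lie in the convex set $\overline D$. The maximum principle, applied to real linear functions of $z$, gives $z(\Omega)\subset\overline D$. Since $z(\Omega)$ is open, it lies in $D$. By (ii), its boundary is contained in $\partial D\cup[-R,R]$. As $D\setminus[-R,R]$ is connected and meets $z(\Omega)$, (iv) follows. ∎

Write $z=x+iy$ and define

$$H=sy+tx-v=\operatorname{Re}(-i\xi z)-v .$$

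This function is harmonic in $\Omega$ and even in $s$. By (i) and (ii),

$$H-\tfrac14y^2\to0\quad(\xi\to J_0),\qquad H\to-L\quad(\xi\to J_1).\tag{3.1}$$

**Proposition 3.2.** *We have*

$$H(\xi)\le\tfrac14y^2-\tfrac14\operatorname{dist}(z(\xi),\partial D)^2\qquad(\xi\in\Omega),\tag{3.2}$$

$$v(\xi)\le U(s,t):=\max\{tx'+2s\eta'-\eta'^2: x'+2i\eta'\in\overline D\}\qquad(\xi\in\mathbb C).\tag{3.3}$$

**Proof.** Let $W=\frac14y^2-H$. From $dv=y\,ds+x\,dt$ we get

$$dW=g\cdot(dx,dy),\qquad g=(-t,\tfrac y2-s).$$

By (i), $g\ne0$ in $\Omega$. Furthermore

$$|g|^2-W=s^2+t^2+tv_t-v\ge0,$$

because this expression is non-negative at $t=0$ and has the $t$-derivative $t(2-v_{ss})$.

Since $z$ is holomorphic and non-constant, every short segment starting at $z(\xi_0)$ is the image of a curve starting at $\xi_0$. Following the direction $-g$, we see that $W$ has no local minimum in $\Omega$. Its boundary values are $0$ and $L$, so $W>0$.

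In the same direction $2\sqrt W$ decreases at the rate $|g|/\sqrt W\ge1$. Hence, for $0<\vartheta<1$, the function $2\sqrt W-\vartheta\operatorname{dist}(z,\partial D)$ has no local minimum either. Its boundary values are $0$ on $J_0$ and at least $2\sqrt L-2a>0$ on $J_1$. It is therefore non-negative, and $\vartheta\to1$ gives (3.2).

By (iv), $|v_s|\le2a$. Together with (i) this gives $v\le U$ on $\mathbb R$, because $U(s,0)$ equals $s^2$ for $|s|\le a$ and $2a|s|-a^2$ otherwise. Also $U\ge\max\{r_*|t|,\,2a|s|-a^2\}$ and $r_*>R$, so $v-U\to-\infty$ at infinity.

If (3.3) failed, $v-U$ would thus attain its maximum at a point with $t\ne0$. There the maximizer $x'+2i\eta'$ in (3.3) is unique and lies on $\partial D$. So $U$ is differentiable at this point, with $U_t+iU_s=x'+2i\eta'$. We would obtain $z(\xi)\in\partial D$, contrary to (iv). ∎

The construction of $v$ follows the usual treatment of equilibrium problems with an external field [12]. Here the field is $\min\{s^2,L\}$, and functions of exponential type $R$ take the place of polynomials.

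## 4. Optimal error bounds

For $w\in X$, the function $u=Aw$ extends to $\mathbb C^d$ as the entire function

$$u(z)=(4\pi)^{-d/2}\int e^{-(z-t)\cdot(z-t)/4}w(t)\,dt,\qquad |u(z)|\le e^{|\operatorname{Im}z|^2/4}\|w\|.\tag{4.1}$$

We use the Bargmann or FBI transform [1, 9] in the form

$$Vw(x,\eta)=\Big(\frac2\pi\Big)^{d/4}e^{-|\eta|^2}u(x-2i\eta)=\frac{(2/\pi)^{d/4}}{(2\pi)^{d/2}}\int e^{-|\xi-\eta|^2+ix\cdot\xi}\,\widehat w(\xi)\,d\xi .$$

By Plancherel's theorem,

$$\int|Vw|^2d\eta=\gamma_1*|w|^2,\qquad\int|Vw|^2dx=\gamma_2*|\widehat w|^2,\tag{4.2}$$

where $\gamma_1,\gamma_2$ are fixed centred Gaussian probability densities. Thus $V$ is an isometry into $L^2(\mathbb R^{2d})$. Also $|Vw|\le\|w\|$ by (4.1).

We first show that small data force $Vw$ to be small in the visible region.

**Proposition 4.1.** *Let $R\geq 1$, $\|w\|\le1$ and $\|P_RAw\|\le Le^{-L}$. If $\zeta=|x|+2i|\eta|$ belongs to $D$, then*

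$$|Vw(x,\eta)|\le CL^{d+1}\exp\big(-\tfrac14\operatorname{dist}(\zeta,\partial D)^2\big).$$

**Proof.** Let $B\subset B_R$ be a ball of radius one, and let $T$ be the Taylor polynomial of $u$ of degree $n=\lceil L\rceil$ at its centre. By (4.1) and Cauchy's estimates, $|u-T|\le C3^{-n}$ on $B$. By Markov's inequality, $|T|\ge\frac12\sup_B|T|$ on a subset of $B$ of measure at least $cn^{-2d}$. Hence $\sup_B|T|\le Cn^d\|T\|_{L^2(B)}$. Consequently, for a suitable $C$, the function $f=u/(CL^{d+1})$ satisfies

$$|f|\le e^{-L}\ \text{ on }\overline{B_R},\qquad|f(z)|\le e^{|\operatorname{Im}z|^2/4}\ \text{ on }\mathbb C^d.\tag{4.3}$$

Write $x=|x|e$ and $-\eta=|\eta|e'$ with unit vectors $e,e'$, and put $e_\pm=\frac12(e\pm e')$. Then

$$e_+\perp e_-,\qquad|e_+|^2+|e_-|^2=1,\qquad x-2i\eta=\zeta e_++\bar\zeta e_- .$$

By continuity we may assume $\zeta\notin[-R,R]$. Proposition 3.1 provides $\xi_0\in\Omega$ with $z(\xi_0)=\zeta$, and then $z(-\bar\xi_0)=\bar\zeta$.

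The domain $\Omega$ is conformally equivalent to an annulus. The logarithm of the modulus of the conformal map is harmonic and constant on each of $J_0,J_1$, so it is invariant under $\xi\mapsto-\bar\xi$. A rotation of the annulus therefore gives an automorphism $\tau$ of $\Omega$ that preserves each boundary component and satisfies $\tau\xi_0=-\bar\xi_0$.

Consider the subharmonic function

$$\ln\big|f\big(z(\xi)e_++z(\tau\xi)e_-\big)\big|-|e_+|^2H(\xi)-|e_-|^2H(\tau\xi).$$

Its upper limit at $J_0$ is at most $0$, by (3.1) and the second bound in (4.3). As $\xi\to J_1$, the argument of $f$ approaches $\overline{B_R}$, so the first bound in (4.3) gives the same conclusion at $J_1$. The function is thus non-positive. At $\xi_0$ this says $\ln|f(x-2i\eta)|\le H(\xi_0)$, and (3.2) completes the proof. ∎

The next estimate is the dual statement outside the visible region.

**Proposition 4.2.** *Let $\psi=P_R\psi\in X$ and $N=\|A\psi\|+e^{-L}\|\psi\|$. Then*

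$$|VA\psi(x,\eta)|\le CLN\exp\big(-\tfrac18\operatorname{dist}(x_1+2i\eta_1,D)^2\big).$$

**Proof.** Both $V$ and $A$ are tensor products. Apply their factors in the last $d-1$ variables to $\psi$, and evaluate at the last $d-1$ coordinates of $x$ and $\eta$. This gives a function of one variable that is supported in $[-R,R]$ and whose number $N$ is no larger. So we may assume $d=1$.

We have $\|e^{-\min\{s^2,L\}}\widehat\psi\|\le N$, and $\min\{s^2,L\}$ has the Lipschitz constant $2\sqrt L$. With $h=L^{-1/2}$ it follows that

$$\int_{-h}^h|\widehat\psi(\xi+s')|\,ds'\le CNe^{v(\xi)}\tag{4.4}$$

for real $\xi\in J_0\cup J_1$.

For measurable $\kappa$ with $|\kappa|\le1$, the function $f(\xi)=\int_{-h}^h\kappa(s')\widehat\psi(\xi+s')\,ds'$ is entire and $O(e^{R|\operatorname{Im}\xi|})$. So $\ln|f|-v$ is subharmonic and bounded above in $\Omega$. The maximum principle, followed by the supremum over $\kappa$, extends (4.4) to all $\xi\in\mathbb C$.

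Up to a constant factor,

$$VA\psi(x,\eta)=\int\widehat\psi(\xi)\,e^{-\xi^2-(\xi-\eta)^2+ix\xi}\,d\xi .$$

Let $x^*+2i\eta^*$ be the point of $\overline D$ nearest to $x+2i\eta$, and let $\mu$ be its distance from $x+2i\eta$. We move the line of integration to $\operatorname{Im}\xi=t:=\frac14(x-x^*)$ and cut it into intervals $I$ of length $2h$. The function $U$ has the Lipschitz constant $2a$ in $s$, and $ah\le1$. So (4.4) and (3.3) give

$$|VA\psi(x,\eta)|\le CN\sum_I\sup_{s\in I}e^{\Psi(s)},$$

where

$$\Psi(s)=\max_{x'+2i\eta'\in\overline D}\Big[t(x'-x)+2t^2-\tfrac12(\eta-\eta')^2-2\big(s-\tfrac{\eta+\eta'}2\big)^2\Big].$$

The sum of the first three terms is at most

$$\tfrac14\big[(x-x^*)(x'-x^*)+4(\eta-\eta^*)(\eta'-\eta^*)\big]-\tfrac18\mu^2,$$

and the bracket is non-positive because $D$ is convex. Hence

$$\Psi(s)\le-\tfrac18\mu^2-2\big(|s-\tfrac\eta2|-\tfrac a2\big)_+^2 .$$

The sum over $I$ is at most $C(a+1)h^{-1}e^{-\mu^2/8}\le CLe^{-\mu^2/8}$. ∎

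Call a quantity *negligible* if it is $O(a^{-n})$ for every $n$. By (2.2), multiplication by a power of $L$ preserves this property. We now show that a wave packet outside the visible region can be hidden from the data.

**Proposition 4.3.** *Let Assumption A1 hold and let $\theta\in C_c^\infty(\mathbb R^d)$ be fixed. Let $x_0,\eta_0$ be real numbers depending on $\delta$ with $\operatorname{dist}(x_0+2i\eta_0,D)\ge ca$, and put $w_0(x)=\theta(x-x_0e_1)e^{i\eta_0x_1}$. Then there is $w\in H^p$ for which $\|w-w_0\|_p+e^L\|P_RAw\|$ is negligible.*

**Proof.** Let $w$ minimize $\|w-w_0\|_p^2+e^{2L}\|P_RAw\|^2$, let $J$ be the minimum, and put $\psi=e^{2L}P_RAw$. The Euler equation is $(I-\Delta)^p(w_0-w)=A\psi$. It gives

$$J=\|A\psi\|_{-p}^2+e^{-2L}\|\psi\|^2=\langle w_0,A\psi\rangle=\langle Vw_0,VA\psi\rangle .$$

Splitting the frequencies at $|\xi|^2=L$ shows that the number $N$ of Proposition 4.2 satisfies $N\le CL^{p/2}\sqrt J$.

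The function $|Vw_0|$ is the translate by $(x_0e_1,\eta_0e_1)$ of the rapidly decreasing function $|V\theta|$. Within the distance $ca/4$ of this point we estimate $VA\psi$ by Proposition 4.2, and elsewhere by $N$. Hence $J$ is at most a negligible multiple of $\sqrt J$, and so $J$ is negligible. ∎

We can now determine the best possible error.

**Theorem 4.4.** *Let Assumption A1 hold, let $a,\sigma$ be given by (2.1) and (2.4), let $r_*=\sigma(0)$, and fix $\varepsilon>0$.*

(i) *Suppose that $r\le r_*-\varepsilon a$, and define $\Lambda\in(0,a)$ by $\sigma(\Lambda)=r$. Then*

$$\omega(\delta,R,r)=E\Lambda^{-p}(1+o(1))\qquad(\delta\to0).$$

*The worst case error of the method*

$$w^\delta=\operatorname*{argmin}_w\big\{\|P_RAw-y^\delta\|^2+(L\delta/E)^2\|w\|_p^2\big\}\tag{4.5}$$

*has the same asymptotics.*

(ii) *If $r\ge r_*+\varepsilon a$, then $\omega(\delta,R,r)=E(1+o(1))$. Thus no method is asymptotically better than $w^\delta=0$.*

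**Proof.** (i) The second inequality in (2.5) gives $\Lambda\ge ca$. Fix $\gamma\in(0,\frac14)$ and put

$$h=\gamma\Lambda,\qquad\mu=\frac{\gamma\Lambda^2}{4a}.$$

Both numbers are at least a constant multiple of $a$.

*Upper bound.* Let $\|w\|_p\le1$ and $\|P_RAw\|\le L\delta$. By (2.5), $\sigma(\Lambda-h)\ge r+2\mu$. So on the set

$$Z=\{(x,\eta):|x|\le r+\mu,\ |\eta|\le\Lambda-2h\}$$

the point $|x|+2i|\eta|$ lies in $D$, at distance at least $\mu$ from $\partial D$. Proposition 4.1 yields

$$\iint_Z|Vw|^2\le C(R+3a)^da^dL^{2d+2}e^{-\mu^2/2},$$

which is negligible by (2.2).

By the second identity in (4.2), the integral of $|Vw|^2$ over $|\eta|>\Lambda-2h$ is at most

$$\int_{|\xi|>\Lambda-3h}|\widehat w|^2\,d\xi+\int_{|\xi|>h}\gamma_2\,d\xi .$$

The first term is at most $(\Lambda-3h)^{-2p}$ and the second is negligible. By the first identity in (4.2), the integral of $|Vw|^2$ over $|x|\le r+\mu$ is at least $(1-o(1))\|P_rw\|^2$. As $\gamma$ is arbitrary,

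$$\|P_rw\|\le\Lambda^{-p}(1+o(1))\tag{4.6}$$

uniformly in $w$. This bounds $\omega$.

For method (4.5), let $T=P_RA:H^p\to X$ and $\beta=(L\delta)^2$. The error is

$$w^\delta-w^\dagger=(T^*T+\beta I)^{-1}\big(T^*(y^\delta-Tw^\dagger)-\beta w^\dagger\big).$$

Spectral calculus gives $\|w^\delta-w^\dagger\|_p\le1+\frac1{2L}$ and $\|T(w^\delta-w^\dagger)\|\le\delta+\frac12L\delta\le L\delta$. So (4.6) applies to the error divided by $1+\frac1{2L}$.

*Lower bound.* By (2.5), every point $x+2i\eta\in D$ satisfies $|\eta|\le\Lambda+h$ or $|x|\le r-2\mu$. Hence Proposition 4.3 applies with $x_0=r-1$, $\eta_0=\Lambda+2h$ and any $\theta\in C_c^\infty(B_1)$ with $\|\theta\|=1$. The resulting $w$ satisfies

$$\|P_rw\|=1+o(1),\qquad\|w\|_p=\eta_0^p(1+o(1)),\qquad\|P_RAw\|=o(\delta).$$

The element $w/\|w\|_p$ shows that $\omega\ge((1+2\gamma)\Lambda)^{-p}(1-o(1))$. Now let $\gamma\to0$.

(ii) Clearly $\omega\le1$. Given $\gamma>0$, choose a radius $r_0$ and $\theta\in C_c^\infty(B_{r_0})$ with $\|\theta\|=1$ and $\|\theta\|_p\le1+\gamma$. Proposition 4.3 with $x_0=r-r_0$ and $\eta_0=0$ gives $\omega\ge(1+\gamma)^{-1}-o(1)$. ∎

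It is a general fact that methods of Tikhonov type attain the modulus of continuity in Hilbert spaces [10]. The contribution of Theorem 4.4 is the value of this modulus.

Two special cases deserve separate statements. In the first, the solution is sought on a fixed ball.

**Corollary 4.5.** *Let Assumption A1 hold and let $r$ be fixed. Then*

$$\omega(\delta,R,r)=E\Big(\frac{\lambda(k)}L\Big)^{p/2}(1+o(1)),\qquad\text{where }\ \frac{\rho(k)}{\sqrt{\lambda(k)}}=\frac R{\sqrt L}.$$

*In particular, $\omega$ has the asymptotics (1.2) if and only if $R/\sqrt L\to\infty$, and $\omega=O(L^{-p/2})$ if and only if $\liminf R/\sqrt L>0$. If $R/\sqrt L\to0$, then*

$$\omega(\delta,R,r)=E\Big(\frac{\ln(\sqrt L/R)}L\Big)^{p/2}(1+o(1)).$$

**Proof.** Since $r_*\ge2a$, Theorem 4.4(i) applies, and (2.5) gives $0\le a-\Lambda\le2r$. The assertions now follow from Proposition 2.1 and (2.3). ∎

In the second case the ball $B_R$ is large and the solution is sought up to its edge, or beyond.

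**Corollary 4.6.** *Let $R/\sqrt L\to\infty$, $\ln R=o(L)$ and $r=R+s\sqrt L$ with fixed $s\in\mathbb R$. If $s>4/\pi$, then $\omega=E(1+o(1))$. If $s<4/\pi$, then*

$$\omega(\delta,R,r)=E\,(t\sqrt L)^{-p}(1+o(1)),\qquad\text{where }\ t\in(0,1),\quad t\operatorname{artanh}t=1-\frac{\pi s}4 .$$

*For $r=R$ we have $1/t=1.1996\ldots$*

**Proof.** Here $k\to1$, so $a\sim\sqrt L$, $\mathbf E\to1$ and $k'^2\mathbf K\to0$. Thus

$$\frac{r_*-R}a=\frac{4(\mathbf E-(1-k)\mathbf K)}{\pi k}\to\frac4\pi .$$

By (2.7), $a\sigma''(at)\to-\frac8\pi(1-t^2)^{-2}$ locally uniformly on $(-1,1)$. Two integrations give

$$\frac{\sigma(at)-R}a\to\frac4\pi(1-t\operatorname{artanh}t).$$

Now apply Theorem 4.4. ∎

## 5. Lavrentiev regularization

We turn to method (1.3) with the data (1.4), which vanish outside $B_R$. In this section $r\ge1$ is fixed and $R/(\sqrt L\ln L)\to\infty$. We write

$$\ell_*=\min\{L,(\pi R/2)^{2/3}\},\qquad\alpha=e^{-\ell},\qquad Q=A(A+\alpha I)^{-1},\qquad P_R^\perp=I-P_R .$$

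Let $\nu=y^\delta-P_RAw^\dagger$. Since $(A+\alpha I)^{-1}=e^\ell(I-Q)$ and $P_rP_R^\perp=0$,

$$P_r(w_\alpha^\delta-w^\dagger)=-P_r(I-Q)w^\dagger+e^\ell P_rQP_R^\perp Aw^\dagger+P_r(A+\alpha I)^{-1}\nu.\tag{5.1}$$

We call the three summands the regularization, truncation and noise terms.

**Proposition 5.1.** *Fix $\gamma\in(0,\frac1{10}]$. For $\ell\le(1-3\gamma)\ell_*$,*

$$e^\ell\|P_R^\perp QP_r\|\le Ce^{-\gamma\ell_*}.\tag{5.2}$$

*For all large $\ell$, with $\zeta_\pm=\ell\pm i\pi$,*

$$Q=-(-\Delta-\zeta_+)^{-1}-(-\Delta-\zeta_-)^{-1}+Q_1,\qquad\|P_R^\perp Q_1P_r\|\le C\exp\Big(-\frac{3\pi R}{4\sqrt\ell}\Big).\tag{5.3}$$

**Proof.** For $0<\tau\le1$ let

$$\Pi_\tau=\{\xi\cdot\xi:\xi\in\mathbb C^d,\ |\operatorname{Im}\xi|\le\tau\}.$$

Its points satisfy $|\operatorname{Im}\zeta|\le2\tau\sqrt{\operatorname{Re}\zeta+1}$. Suppose that $g$ is holomorphic near $\Pi_\tau$ and bounded on it. A shift of the Fourier variable gives

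$$\|e^{\tau\mathbf n\cdot x}g(-\Delta)P_r\|\le e^r\sup_{\Pi_\tau}|g|$$

for every unit vector $\mathbf n$. A fixed finite number of half-spaces $\mathbf n\cdot x\ge(1-\gamma)R$ covers the exterior of $B_R$. Hence

$$\|P_R^\perp g(-\Delta)P_r\|\le Ce^{-(1-\gamma)\tau R}\sup_{\Pi_\tau}|g|.\tag{5.4}$$

Now $Q=f(-\Delta)$ with $f(\zeta)=(1+e^{\zeta-\ell})^{-1}$. The poles of $f$ are $\ell+in\pi$ with $n$ odd, and all residues equal $-1$. At any fixed distance from the poles, $f$ is bounded uniformly in $\ell$.

For $\tau=(1-\gamma)\pi/(2\sqrt{\ell_*})$ and $\ell\le\ell_*$, the set $\Pi_\tau$ keeps a fixed distance from all poles. Since $\pi R/(2\sqrt{\ell_*})\ge\ell_*$, (5.4) gives (5.2).

For $\tau=\pi/\sqrt\ell$, the set $\Pi_\tau$ keeps a fixed distance from all poles other than $\zeta_\pm$. Applying (5.4) to $f+(\zeta-\zeta_+)^{-1}+(\zeta-\zeta_-)^{-1}$ gives (5.3). ∎

Estimate (5.4) is the argument of Combes and Thomas [4]. The symbol $f$ is a Fermi–Dirac function, and the decay rate of its kernel is familiar in solid state physics [6]. We now show that no parameter choice avoids the resulting loss.

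**Theorem 5.2.** *Let $r\ge1$ be fixed and let $R/(\sqrt L\ln L)\to\infty$.*

(i) *There is an a priori choice of $\alpha$ for which the worst case error of method (1.3) under (1.4) is at most $E\ell_*^{-p/2}(1+o(1))$.*

(ii) *For every small $\delta$ there are $w^\dagger\in M$ and $y^\delta$ satisfying (1.4) such that*

$$\inf_{\alpha>0}\|P_r(w_\alpha^\delta-w^\dagger)\|\ge E\ell_*^{-p/2}(1-o(1)).$$

**Proof.** We argue with fixed $\gamma\in(0,\frac1{10}]$. Both assertions then follow by letting $\gamma$ tend to $0$ sufficiently slowly.

(i) Take $\ell=(1-3\gamma)\ell_*$. Splitting the frequencies at $|\xi|^2=(1-\gamma)\ell$ gives

$$\|(I-Q)w^\dagger\|\le((1-\gamma)\ell)^{-p/2}+e^{-\gamma\ell}.$$

The other two terms of (5.1) are $O(e^{-\gamma\ell_*})$, by (5.2) and because $\delta e^\ell\le e^{-3\gamma L}$.

(ii) We use the bilinear pairing $(f,g)=\int fg$, for which functions of $-\Delta$ are symmetric.

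*The solution.* Fix a real $\theta\in C_c^\infty(B_1)$ with $\|\theta\|=1$. Put

$$\eta=\sqrt{(1+2\gamma)\ell_*},\qquad\varphi=\theta e^{i\eta x_1},\qquad g=e^{-|x|^2/R^4},$$

$$w_1=(1-\gamma)\frac{\varphi}{\|\varphi\|_p},\qquad w_2=\gamma\frac g{\|g\|_p},\qquad w^\dagger=w_1+w_2\in M .$$

Then $\|\varphi\|_p\sim\eta^p$, and $Aw_2=c_Re^{-|x|^2/(R^4+4)}$ with $c_R\ge cR^{-d}$.

*The noise.* Let $\chi=R^d\chi_1(R\,\cdot)$, where $\chi_1\in C_c^\infty(B_1)$ is radial and non-negative with integral one. The operator $AP_r$ is compact. So there are real orthonormal functions $q_2,q_3,\ldots$ in $L^2(B_r)$ that annihilate

$$Y=\operatorname{span}\{\bar\varphi,\Delta\bar\varphi,\Delta^2\bar\varphi,\chi,\Delta\chi\}$$

and satisfy $\|Aq_j\|\le\delta^{4j}$. Put

$$\nu=\delta\sum_{j\ge2}2^{-j}q_j,\qquad y^\delta=P_RAw^\dagger+\nu .$$

For $q\in Y$ and $\ell\le2L$,

$$|((A+\alpha I)^{-1}\nu,q)|=e^\ell|(Q\nu,q)|\le e^{2\ell}\|A\nu\|\|q\|\le\delta^5\|q\|.\tag{5.5}$$

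We distinguish three ranges of $\ell$. All estimates are uniform in each range.

*Case 1: $\ell\le(1+\gamma)\ell_*$.* If $\ell\le\ell_*/2$, take $q=\bar\varphi$. Otherwise take

$$q=|\eta^2-\zeta_+|^{-2}(-\Delta-\zeta_+)(-\Delta-\zeta_-)\bar\varphi .$$

Since $\eta^2-\ell\ge\gamma\ell_*$, we have $e^{i\eta x_1}q\to\theta$ in $C_c^\infty(B_1)$ and $\|Q\varphi\|\to0$. Hence $\|q\|\to1$ and $\|q\|_{-p}\sim\eta^{-p}$. It follows that

$$|((I-Q)w^\dagger,q)|\ge|((I-Q)w_1,q)|-\gamma\|q\|_{-p}\ge(1-2\gamma-o(1))\eta^{-p}.$$

For $\ell\le\ell_*/2$ the truncation term is $O(e^{-\gamma\ell_*})$ by (5.2). For $\ell>\ell_*/2$, both resolvents in (5.3) map $q$ to functions supported in $B_1$. The truncation term paired with $q$ is then at most

$$C\exp\Big(\ell-\frac{3\pi R}{4\sqrt\ell}\Big)\le C\exp\Big(\Big(1+\gamma-\frac{3}{2\sqrt{1+\gamma}}\Big)\ell_*\Big)\le Ce^{-\ell_*/4}.$$

Together with (5.5), this shows that the error is at least $(1-2\gamma-o(1))\eta^{-p}$.

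*Case 2: $(1+\gamma)\ell_*<\ell\le(1+\gamma)L$.* This case occurs only if $\ell_*=(\pi R/2)^{2/3}<L$. Then $\ln R=O(\ln L)$, and so

$$\frac R{\sqrt\ell\,\ln R}\to\infty.\tag{5.6}$$

Take $q=(-\Delta-\zeta_-)\chi$, so that $\|q\|\le R^C$. Let $\kappa$ be the square root of $\zeta_+$ in the first quadrant. Then $c/\sqrt\ell\le\operatorname{Im}\kappa\le\pi/(2\sqrt\ell)$. The convolution kernel of $(-\Delta-\zeta_+)^{-1}$ is

$$\Gamma(x)=\frac i4\Big(\frac\kappa{2\pi|x|}\Big)^{d/2-1}H^{(1)}_{d/2-1}(\kappa|x|).$$

By the mean value property of the Helmholtz equation, $\Gamma*\chi=c_\chi\Gamma$ outside $B_1$, where $c_\chi=\int\chi e^{i\kappa x_1}dx\to1$. So (5.3) gives

$$P_R^\perp Qq=-2\pi i\,c_\chi P_R^\perp\Gamma+P_R^\perp Q_1q.\tag{5.7}$$

The asymptotics of the Hankel function give, uniformly for $|x|\ge R$,

$$|\Gamma(x)|\asymp|\kappa|^{(d-3)/2}|x|^{-(d-1)/2}e^{-|x|\operatorname{Im}\kappa},\qquad\partial_{|x|}\Gamma=i\kappa\Gamma\,(1+o(1)).$$

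Put $\Gamma_0=|\kappa|^{(d-3)/2}R^{(d-1)/2}e^{-R\operatorname{Im}\kappa}$. The function $\Gamma$ is radial and satisfies $\kappa^2\Gamma=-\Delta\Gamma$ for $x\ne0$. The divergence theorem and direct integration therefore give

$$\Big|\int_{|x|>R}\Gamma\,dx\Big|\ge\frac{c\,\Gamma_0}{\sqrt\ell},\qquad\int_{|x|>R}|x|^2|\Gamma|\,dx\le CR^2\sqrt\ell\,\Gamma_0 .$$

Since $|Aw_2-c_R|\le c_R|x|^2/R^4$ and $\ell=o(R^2)$, we obtain

$$|(Aw_2,P_R^\perp\Gamma)|\ge R^{-C}\exp\Big(-\frac{\pi R}{2\sqrt\ell}\Big).$$

The contribution of $Q_1$ in (5.7) is of smaller order, by (5.3) and (5.6). So is that of $w_1$, because $\|P_R^\perp Aw_1\|\le Ce^{-cR^2}$. Hence the truncation term paired with $q$ has modulus at least

$$R^{-C}\exp\Big(\ell-\frac{\pi R}{2\sqrt\ell}\Big)\ge R^{-C}e^{\gamma\ell_*}.$$

The other two terms contribute at most $2\|q\|\le 2R^C$. Thus the error tends to infinity.

*Case 3: $\ell>(1+\gamma)L$.* Let $j=\lceil\ell/L\rceil\ge2$. Then

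$$(w_\alpha^\delta,q_j)=e^\ell\big[2^{-j}\delta+(w^\dagger,Aq_j)-(y^\delta,Qq_j)\big].$$

Here $\|y^\delta\|\le2$ and $\|Qq_j\|\le e^\ell\delta^{4j}\le\delta^{3j}$. So $\|P_rw_\alpha^\delta\|\ge2^{-j-1}e^{\ell-L}$, and the error again tends to infinity. ∎

Part (ii) covers every parameter choice rule, including the rule of Raus, because one example serves for all $\alpha$.

**Corollary 5.3.** *Under the assumptions of Theorem 5.2, method (1.3) with a suitable parameter choice has the worst case error $O(L^{-p/2})$ if and only if $\liminf R/L^{3/2}>0$. It can attain (1.2) if and only if $\liminf R/L^{3/2}\ge2/\pi$.*

## 6. Concluding remarks

With data on the whole space, Lavrentiev regularization is order optimal for (1.1). With data on a ball and a fixed region of interest, the two results of [11, Section 6] have different limits. The optimal order survives down to radii of order $L^{1/2}$, whereas method (1.3) loses it below radii of order $L^{3/2}$. For $R=L$, for example, the best possible error has the order $L^{-p/2}$, and the best error of (1.3) has the order $L^{-p/3}$.

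Three restrictions remain. Theorem 4.4 does not describe the transition zone $r=r_*+o(a)$. The condition $\ln R=o(L)$ is used only to absorb a volume factor in the upper bound, and we have not tried to remove it. Finally, Theorem 5.2 concerns data extended by zero. It does not exclude that a smooth continuation of the data reduces the radius needed by Lavrentiev regularization.
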